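# Optimal Staircase Designs with Random Cluster Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Staircase designs reduce the cost of a stepped-wedge trial by observing each cluster only around its transition. Their optimal-design theory treats cluster sizes as equal or as set by the investigator. We study independent, identically distributed sizes with finite positive variance that are not used in the allocation. The model is linear, with categorical period effects and block-exchangeable correlation. The budget is $N$ cluster-period measurements, and the numbers of clusters and periods are free.

As $N\to\infty$, the smallest expected loss of precision from adjusting for time, over all incomplete stepped-wedge designs, is of order $N^{1/3}$ measurements. We find the exact constant among designs that do not combine twice-observed clusters with clusters observed more often. This class contains every staircase and every complete stepped wedge. Its optimum is asymptotically unique: a basic staircase with an explicit number of sequences, proportional to $N^{1/3}$, and sine-squared allocation. No design outside the class can improve the constant by a factor of $1.59$.

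For every finite design, we also show that random cluster dropout is the least favourable size distribution with a given mean and coefficient of variation. As a consequence, the usual inflation of cluster size for unequal clusters can fail by an arbitrarily large factor in long staircase trials.

## 1 Introduction

In a stepped-wedge design (SWD), clusters move from control to intervention at randomised times and are observed throughout the trial (Hussey and Hughes, 2007). Efficient complete SWDs are well understood when all clusters have the same size (Lawrie et al., 2015; Girling and Hemming, 2016). Observing every cluster in every period is expensive, however, and much of the information comes from periods close to the transition (Kasza and Forbes, 2019).

The staircase design (SCD) of Grantham et al. (2024) keeps only those periods. In a basic SCD with $S$ sequences, a cluster in sequence $s$ is observed under control in period $s$ and under intervention in period $s+1$.

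Two recent papers study how such trials should be optimised. Pain and Singh (2026) give an equivalence theorem for cohort SCDs and exact allocations for three and four sequences. Their cluster sizes are fixed or chosen, and equal within each sequence, and they list random sizes as an open direction. Hooper and Girling (2026) ask for the best incomplete SWD with a given number of cluster-period measurements. With equal sizes, they solve the two-period case and conjecture the form of the solution for more periods.

Real clusters differ in size, and their sizes are often unknown at randomisation. For complete SWDs the consequences are usually mild. Girling (2018) showed that, under size-stratified randomisation, it is conservative to inflate cluster sizes by $1+\nu^2$, where $\nu$ is their coefficient of variation. Kristunas et al. (2017) and Martin et al. (2019) studied unstratified randomisation by simulation, and Matthews (2020) obtained efficient allocations for known unequal sizes.

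These results do not carry over to staircases. In a complete SWD, all clusters help to estimate every period effect. In a basic SCD each period is shared by only two sequences, so a chance imbalance in size costs information at every step. Short staircases also lose information, because their first and last periods have no concurrent comparison. The number of sequences is therefore a design parameter with a finite optimum.

We determine this optimum asymptotically, together with the allocation and the resulting precision, and we prove a lower bound for all incomplete SWDs (Theorem 3.1). We then treat equal allocation (Theorem 3.3) and find the exact worst-case expected precision of any finite design (Theorem 3.4). Finally, we show that a randomisation based on known sizes keeps the loss bounded (Proposition 3.6). All proofs are in the Supplementary Material.

## 2 Model

A *design* gives each cluster $i$ a nonempty set $\mathcal T_i$ of $n_i$ periods in which it is observed. We call these observations *visits*. The design also specifies treatment indicators $X_{it}\in\{0,1\}$, nondecreasing in $t$. The budget is $N=\sum_i n_i$. Visits need not be consecutive, and a cluster need not be seen under both conditions.

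We use the cohort model of Pain and Singh (2026). For subject $j=1,\dots,m_i$,
$$
Y_{itj}=\tau_t+X_{it}\theta+\delta_i+CP_{it}+u_{ij}+\epsilon_{itj}. \tag{1}
$$
The period effects $\tau_t$ are fixed. The four random terms are independent and centred, with known variances $\sigma_\delta^2>0$, $\sigma_C^2\ge0$, $\sigma_u^2\ge0$ and $\sigma_\epsilon^2>0$. Repeated cross-sections correspond to $\sigma_u^2=0$.

Unless stated otherwise, the correlation is *block-exchangeable*: $\operatorname{Corr}(CP_{it},CP_{it'})=r\in(0,1]$ for $t\neq t'$. Under *decay*, this correlation is $r^{|t-t'|}$.

For a cluster of size $m$, the cluster-period means have variance and covariance
$$
v=\sigma_\delta^2+\sigma_C^2+\frac{\sigma_u^2+\sigma_\epsilon^2}{m},\qquad
c=\sigma_\delta^2+r\sigma_C^2+\frac{\sigma_u^2}{m}.
$$
With $n$ visits, their precision matrix is
$$
w(m)\Big(\mathbf I-\frac{\mathbf J}{n}\Big)+w^{(n)}(m)\frac{\mathbf J}{n},
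\qquad w=\frac1{v-c},\qquad w^{(n)}=\frac1{v+(n-1)c}, \tag{2}
$$
where $\mathbf J$ is the matrix of ones. A cluster of size zero has dropped out, and its precision matrix is zero.

**Assumption.** The sizes $m_i\ge0$ are independent and identically distributed, with finite positive variance. They are independent of the allocation and of the random terms in (1). We treat them as real numbers.

Define
$$
\bar w=E\,w(m),\qquad \gamma^2=\frac{\operatorname{Var}w(m)}{\bar w^2},\qquad
\beta_n=\frac{E\,w^{(n)}(m)}{\bar w},\qquad \beta=\beta_2,\qquad F=\frac{2}{1+\sqrt\beta}.
$$
The function $w$ is strictly increasing and at most $m/\sigma_\epsilon^2$, so $0<\gamma<\infty$. When $r=1$, $\gamma$ is the coefficient of variation of the sizes. Also $1>\beta_1>\beta_2>\cdots$, $\beta_n=O(1/n)$ and $1<F<2$. With equal sizes, $\beta$ would be $(1-\psi)/(1+\psi)$, where $\psi=c/v$.

Let $\mathcal I=1/\operatorname{Var}(\hat\theta\mid m_1,m_2,\dots)$ be the precision of the generalised least squares estimator, with $\mathcal I=0$ if $\theta$ is not estimable. Our criterion is $E\,\mathcal I$. We express it through the *loss* $\Lambda$, defined by
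$$
E\,\mathcal I=\frac{\bar w}{4}\,(N-\Lambda). \tag{3}
$$
An uncontrolled before–after study with $N$ visits would have expected precision $\bar wN/4$ if there were no time trend. Thus $\Lambda$ is the number of visits that a design gives up relative to that benchmark. It is positive by Lemma S1.

## 3 Optimal Design

Call a design *unmixed* if it does not contain both a cluster with exactly two visits and a cluster with more than two. Every design that visits all its clusters equally often is unmixed. This covers SCDs with any window and allocation, designs with transition periods, complete SWDs, parallel designs and hybrids. Every design with at most two visits per cluster is also unmixed.

Put
$$
S_N^*=\left(\frac{2\pi^2N}{\beta F\gamma^2}\right)^{1/3},\qquad
\Lambda_N^*=\frac32F\gamma^2S_N^*=3\left(\frac{\pi^2\gamma^4N}{\beta(1+\sqrt\beta)^2}\right)^{1/3}. \tag{4}
$$
We write $a\sim b$ when $a/b\to1$.

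**Theorem 3.1 (Cube-root law).** *Fix the covariance parameters and the size distribution, and let $N=2K\to\infty$.*

*(a) Take a basic SCD with $K$ clusters and $S\sim S_N^*$ sequences, in which sequence $s$ has $K_s$ clusters and*
$$
\left|K_s-\frac{2K}{S+1}\sin^2\frac{\pi s}{S+1}\right|\le1 .
$$
*Then $\Lambda\sim\Lambda_N^*$.*

*(b) Every unmixed design has $\Lambda\ge(1-o(1))\Lambda_N^*$.*

*(c) Every design has $\Lambda\ge(1-o(1))F^{-2/3}\Lambda_N^*$.*

*(d) Suppose a sequence of unmixed designs has $\Lambda\sim\Lambda_N^*$. Let $t_1<\dots<t_T$ be the periods with at least $\sqrt N$ visits. Then $T\sim S_N^*$. All but $o(N)$ visits belong to clusters seen exactly twice, under control in some period $t_j$ and under intervention in $t_{j+1}$. Among these clusters, the distribution of $j/T$ converges weakly to the density $2\sin^2(\pi u)$ on $[0,1]$.*

*Under decay, (a) holds unchanged, and (b) and (d) hold for designs with at most two visits per cluster.*

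The proof shows that the loss of the optimal staircase has two parts,
$$
\frac{\pi^2N}{\beta S^2}+F\gamma^2S .
$$
The first is the cost of starting and finishing the rollout. The second is the cost of unequal sizes. Each sequence loses about $F\gamma^2$ visits however many clusters it contains, and $S_N^*$ minimises the sum.

Expected variance leads to the same design.

**Corollary 3.2.** *Suppose the sizes lie in a compact subinterval of $(0,\infty)$. The smallest value of $E(1/\mathcal I)$ over unmixed designs is*
$$
\frac{4}{\bar wN}\left\{1+(1+o(1))\frac{\Lambda_N^*}{N}\right\},
$$
*and the design in Theorem 3.1(a) has the same expansion.*

### 3.1 Equal allocation

Most trials assign the same number of clusters to every sequence. This raises the order of the loss.

**Theorem 3.3.** *Consider a basic SCD with $k$ clusters in each of $S$ sequences. If $S\to\infty$ and $k/\log S\to\infty$, then*
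$$
\Lambda\sim \frac{2k}{\sqrt\beta}+F\gamma^2S .
$$
*As $K=kS\to\infty$, every choice of $(k,S)$ satisfies*
$$
\Lambda\ge(1-o(1))\,4\gamma\sqrt{\frac{K}{\beta+\sqrt\beta}},
$$
*with asymptotic equality when $S\sim\gamma^{-1}\sqrt{K(1+\beta^{-1/2})}$.*

### 3.2 The least favourable size distribution

At the planning stage, often only the mean size $\bar m$ and a bound $\nu>0$ on the coefficient of variation are available. Put $p=1/(1+\nu^2)$. The *dropout law* gives size $\bar m/p$ with probability $p$ and size zero otherwise.

This two-point law is the worst case in Girling's (2018) analysis of complete layouts with stratified randomisation. The next theorem needs neither completeness nor stratification, and it is exact for any number of clusters.

**Theorem 3.4.** *Fix any design, with block-exchangeable or decaying correlation. Among size distributions with mean $\bar m$ and coefficient of variation at most $\nu$, the dropout law minimises $E\,\mathcal I$.*

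**Corollary 3.5.** *Let $w_\circ$ and $\beta_\circ$ be the values of $w$ and $w^{(2)}/w$ at size $\bar m/p$, and let $\tanh\phi_\circ=\sqrt{\beta_\circ}$.*

*(a) For a basic SCD with one cluster per sequence, the worst-case expected precision is*
$$
\frac{w_\circ}{2}\sum_{n=1}^S e_n\left\{n-\frac{\tanh(n\phi_\circ)}{\sqrt{\beta_\circ}}\right\}, \tag{5}
$$
*where $e_S=p^S$ and $e_n=p^n(1-p)\{2+(S-n-1)(1-p)\}$ for $n<S$.*

*(b) With $k$ clusters per sequence, the worst-case expected precision is at most $C(k,\nu)K/\sigma_\delta^2$, for all $S$ and all $\bar m$. With equal sizes $\bar m$ and $r=1$, by contrast, $\mathcal I/K\to\bar m/(2\sigma_\epsilon^2)$ as $S\to\infty$.*

By part (b), the efficiency relative to equal sizes has no positive lower bound that depends only on $k$ and $\nu$. If $r=1$ and $\bar m$ and $S$ are large, no inflation of cluster size restores the planned precision in the worst case.

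### 3.3 Randomisation using known sizes

The loss in Theorem 3.1 arises because the allocation ignores size. Suppose instead that the sizes are known beforehand, and randomise as follows.

1. Split the clusters into two lists by tossing a fair coin for each.
2. Place the first list in increasing order of size around a circle, followed by the second in decreasing order.
3. Cut the circle at a uniformly chosen position, and assign the clusters in that order to a basic SCD with one cluster per sequence.

**Proposition 3.6.** *Under this scheme, every cluster is equally likely to receive each sequence. If the sizes lie in a compact subinterval of $(0,\infty)$, then $\Lambda$ is bounded as $N\to\infty$.*

## 4 Numerical Analysis

Take $r=1$ and one cluster per sequence, and let $S\to\infty$ in (5). The worst-case efficiency relative to equal sizes tends to
$$
1-\frac{(1-p)^2}{\sqrt{\beta_\circ}}\sum_{n\ge1}p^{n-1}\tanh(n\phi_\circ).
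$$
Table 1 evaluates this limit. Here $\psi_\circ=(1-\beta_\circ)/(1+\beta_\circ)$ is the correlation between cluster-period means at size $\bar m/p$.

**Table 1.** Worst-case relative efficiency of a long basic SCD with one cluster per sequence.

| $\nu$ | Usual bound $1/(1+\nu^2)$ | $\psi_\circ=0.6$ | $\psi_\circ=0.8$ | $\psi_\circ=0.96$ |
|---|---|---|---|---|
| 0.25 | 0.94 | 0.89 | 0.84 | 0.67 |
| 0.50 | 0.80 | 0.66 | 0.55 | 0.29 |
| 1.00 | 0.50 | 0.31 | 0.21 | 0.06 |

The usual bound is too optimistic in every cell, and the error grows with the correlation.

To illustrate Theorems 3.1 and 3.3, take $\beta=1/4$ and $\gamma=1/2$. To leading order, the optimal design has $7.8K^{1/3}$ sequences and loses $3.9K^{1/3}$ visits. The best equally allocated basic SCD has $3.5K^{1/2}$ sequences and loses $2.3K^{1/2}$ visits.

## 5 Discussion

Random cluster sizes change the design problem for staircase trials. With equal sizes, giving every cluster its own sequence keeps the loss bounded. With any fixed amount of size variation that the allocation ignores, the loss of that design grows linearly with the budget (Lemma S1). The basic staircase is still asymptotically best among unmixed designs, but it should have far fewer sequences.

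When sizes are known, they should be used in the randomisation. When only their mean and coefficient of variation are known, Theorem 3.4 gives a guaranteed expected precision for any proposed design.

Several limitations remain. For designs that mix two-visit clusters with longer ones, we obtain the order of the optimal loss, but its constant only within the factor $F^{2/3}$. This factor is always below $1.59$ and is about $1.17$ at $\beta=1/3$. We do not know whether mixing can help.

Theorems 3.1 and 3.3 are asymptotic and give no error bound for small trials. Our budget counts visits only, with no separate cost for clusters or trial duration. We also assume known covariance parameters, a constant treatment effect and non-informative sizes.

---

# Supplementary Material

We rescale the outcome so that $\bar w=1$, and write $w_i=w(m_i)$. Periods without visits are omitted. Constants may depend on the covariance parameters and the size distribution, but not on the design.

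## S1 Derivation of the loss and first bounds

Let $\mathbf x_i$ have entries $2X_{it}-1$ on $\mathcal T_i$, and let $\bar x_i$ be their mean. Let $\mathbf W_i$ be the precision matrix of cluster $i$. Extend $\mathbf x_i$ and $\mathbf W_i$ by zeros to all periods.

The precision for $\theta$ is the weighted residual sum of squares of the treatment column after regression on the period columns. Hence
$$
4\mathcal I=\min_{\mathbf z}Q(\mathbf z),\qquad 
Q(\mathbf z)=\sum_i(\mathbf x_i-\mathbf z)^\top\mathbf W_i(\mathbf x_i-\mathbf z),\qquad 
\Lambda=N-E\min_{\mathbf z} Q(\mathbf z). \tag{S1}
$$
For a nonrandom vector $\mathbf y$, put $\bar\Lambda(\mathbf y)=N-E\,Q(\mathbf y)$. Then $\Lambda\ge\bar\Lambda(\mathbf y)$.

Let $D_t$ be the number of visits in period $t$, and define
$$
\mathbf D=\operatorname{diag}(D_t),\qquad \mathbf M=\sum_iE\,\mathbf W_i,\qquad 
\mathbf G=\sum_iw_i\mathbf x_i,\qquad \mathbf b=E\,\mathbf G .
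$$
Thus $b_t$ is the number of intervention visits minus the number of control visits in period $t$. On $\mathcal T_i$ we have $\mathbf W_i\preceq w_i\mathbf I$, so $\mathbf M\preceq\mathbf D$.

**Lemma S1.** *There is a constant $c_0>0$ such that every design satisfies*
$$
\Lambda\ge c_0\,\#\{t:D_t>0\},\qquad \Lambda\ge\sum_t\frac{b_t^2}{D_t},\qquad 
\Lambda\ge(1-\beta_1)\sum_in_i\bar x_i^2 .
$$

*Proof.* Replace $\mathbf W_i$ by $w_i\mathbf I$ on $\mathcal T_i$, and minimise $Q$ period by period. With $O_t=\sum_{i:\,t\in\mathcal T_i}w_i$ and $0/0=0$, this gives
$$
\Lambda\ge\sum_tE\frac{G_t^2}{O_t}\ge\sum_t\frac{(E|G_t|)^2}{D_t},
$$
where the second step is the Cauchy–Schwarz inequality. Since $E|G_t|\ge|b_t|$, the second bound follows.

Let $w_i'$ be independent copies of the $w_i$. Symmetrisation and Khintchine's inequality give
$$
2E|G_t|\ge 3^{-1/2}E\Big\{\sum_{i:\,t\in\mathcal T_i}(w_i-w_i')^2\Big\}^{1/2}\ge (D_t/3)^{1/2}E|w_1-w_1'| .
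$$
This proves the first bound with $c_0=(E|w_1-w_1'|)^2/12$. The third follows from $\bar\Lambda(\mathbf 0)=\sum_i(1-\beta_{n_i})n_i\bar x_i^2$. ∎

## S2 The loss from unequal sizes

The one-way nature of the crossover enters through a trace inequality for triangular matrices. Its proof uses the positivity of the operator Poisson kernel (Sz.-Nagy and Foiaş, 1970). Haagerup and de la Harpe (1992) bound the largest eigenvalue of the same matrices $\mathbf P$.

**Lemma S2.** *Let $\mathbf U$ be a strictly triangular real $T\times T$ matrix with $\|\mathbf U\|\le1$, and let $\mathbf P=(\mathbf U+\mathbf U^\top)/2$. For $0<\psi<1$,*
$$
\operatorname{tr}(\mathbf I-\psi\mathbf P)^{-1}\le \frac{T}{\sqrt{1-\psi^2}} .
$$

*Proof.* Write $\psi=2\lambda/(1+\lambda^2)$ with $0<\lambda<1$, and put $\mathbf B=(\mathbf I-\lambda\mathbf U)^{-1}$. Since
$$
(1+\lambda^2)(\mathbf I-\psi\mathbf P)\succeq(\mathbf I-\lambda\mathbf U)^\top(\mathbf I-\lambda\mathbf U),
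$$
we have $(\mathbf I-\psi\mathbf P)^{-1}\preceq(1+\lambda^2)\mathbf B\mathbf B^\top$. Also
$$
\mathbf B+\mathbf B^\top-\mathbf I=\mathbf B(\mathbf I-\lambda^2\mathbf U\mathbf U^\top)\mathbf B^\top\succeq(1-\lambda^2)\mathbf B\mathbf B^\top .
$$
The matrix $\mathbf B$ has unit diagonal, so the left side has trace $T$. The result follows because $(1+\lambda^2)/(1-\lambda^2)=(1-\psi^2)^{-1/2}$. ∎

**Lemma S3.** *Consider a sequence of designs. In each, choose a set $H$ of $T\ge1$ periods, a set of clusters called regular, and a nonrandom vector $\mathbf y$. Suppose that:*

1. *regular clusters have precision matrices of the form (2), and $\bar x_i\to0$ uniformly over them;*
2. *uniformly over $t\in H$, we have $D_t\to\infty$ and $b_t/D_t\to0$, and irregular clusters make a vanishing proportion of the visits in period $t$;*
3. *$y_t\to0$ uniformly over the periods visited by those regular clusters that visit $H$.*

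*Then*
$$
\Lambda\ge\bar\Lambda(\mathbf y)+(\gamma^2-o(1))T .
$$
*If every regular cluster has exactly two visits, $\gamma^2$ can be replaced by $F\gamma^2$.*

*Proof.* **A random test vector.** Fix a bounded function $\eta$ with $E\eta(m)=0$ and $E\eta(m)^2=1$. Put $\eta_i=\eta(m_i)$ and $g=E(\eta_iw_i)$. Taking $\eta$ to be a standardised truncation of $w$ makes $g^2$ arbitrarily close to $\gamma^2$. It therefore suffices to prove the bounds with $g^2$ in place of $\gamma^2$.

A subscript $H$ denotes restriction to $H$. Let $\widetilde{\mathbf M}$ be a symmetric matrix with
$$
\widetilde{\mathbf M}\succeq\mathbf M_H,\qquad \widetilde{\mathbf M}\succeq\beta\mathbf D_H. \tag{S2}
$$
For regular $i$, put $\mathbf h_i=g\widetilde{\mathbf M}^{-1}\mathbf x_{i,H}$, extended by zeros. Sums over $i$ in this proof run over regular clusters. Let $\mathbf z=\mathbf y+\sum_i\eta_i\mathbf h_i$.

In $E\,Q(\mathbf z)$, all terms containing $\eta_i\eta_j$ with $i\ne j$ vanish by independence. Therefore
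$$
E\,Q(\mathbf z)=E\,Q(\mathbf y)-2\sum_i(\mathbf x_i-\mathbf y)^\top E(\eta_i\mathbf W_i)\mathbf h_i
+\sum_i\mathbf h_i^\top\mathbf M\mathbf h_i
+\sum_i\mathbf h_i^\top E\{(\eta_i^2-1)\mathbf W_i\}\mathbf h_i . \tag{S3}
$$

Let $q_i=\sum_{t\in\mathcal T_i\cap H}D_t^{-1}$, so that $\sum_iq_i\le T$. By (S2) and the Cauchy–Schwarz inequality,
$$
\mathbf h_i^\top\mathbf D\mathbf h_i\le\frac{g^2q_i}{\beta^2},\qquad 
\sum_{t\in\mathcal T_i}|h_{it}|\le\frac{|g|q_i}{\beta}. \tag{S4}
$$
Put $\mathbf C=\sum_i\mathbf x_{i,H}\mathbf x_{i,H}^\top$. We bound the three sums in (S3) in turn.

On $\mathcal T_i$ we have $E(\eta_i\mathbf W_i)=g\mathbf I-g_i\mathbf J/n_i$ for some $|g_i|\le\|\eta\|_\infty$. If $\mathbf h_i\neq\mathbf 0$, conditions 1 and 3 show that $E(\eta_i\mathbf W_i)(\mathbf x_i-\mathbf y)-g\mathbf x_i$ is supported on $\mathcal T_i$ and has entries that are uniformly $o(1)$. By (S4), the first sum equals $g^2\operatorname{tr}(\widetilde{\mathbf M}^{-1}\mathbf C)+o(T)$.

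The second sum is at most $g^2\operatorname{tr}(\widetilde{\mathbf M}^{-1}\mathbf C)$, by (S2). The third is at most $\|\eta\|_\infty^2\sum_i\|\mathbf h_i\|^2$, which is $O(T/\min_HD_t)=o(T)$ by (S4). Hence
$$
\Lambda\ge\bar\Lambda(\mathbf y)+g^2\operatorname{tr}(\widetilde{\mathbf M}^{-1}\mathbf C)-o(T). \tag{S5}
$$
With $\widetilde{\mathbf M}=\mathbf D_H$, the trace is $(1-o(1))T$. This proves the first assertion.

**Two visits.** By condition 1, every regular cluster eventually has one control visit followed by one intervention visit. For $t,t'\in H$, let $A_{tt'}$ count the regular clusters with these visits in periods $t$ and $t'$. The matrix $\mathbf A$ is strictly upper triangular.

By condition 2, we can choose $\delta\to0$ such that, for all $t\in H$, $|b_t|\le\delta D_t$ and at most $\delta D_t/2$ visits in period $t$ are irregular. Put
$$
\widetilde{\mathbf D}=(1+\delta)\mathbf D_H,\qquad 
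\mathbf U=2\widetilde{\mathbf D}^{-1/2}\mathbf A\widetilde{\mathbf D}^{-1/2},\qquad 
\psi=\frac{1-\beta}{1+\beta}.
$$
Row $t$ and column $t$ of $\mathbf A$ each sum to at most $\widetilde D_t/2$. The Cauchy–Schwarz inequality then gives $\|\mathbf U\|\le1$. Define $\mathbf P$ as in Lemma S2.

For a regular cluster, $E\,\mathbf W_i$ has diagonal entries $(1+\beta)/2$ and off-diagonal entries $-(1-\beta)/2$. For every other cluster, $E\,\mathbf W_i\preceq\mathbf I$ on $\mathcal T_i$. It follows that
$$
\widetilde{\mathbf M}=\frac{1+\beta}2\widetilde{\mathbf D}-\frac{1-\beta}2(\mathbf A+\mathbf A^\top)
=\frac{1+\beta}2\,\widetilde{\mathbf D}^{1/2}(\mathbf I-\psi\mathbf P)\widetilde{\mathbf D}^{1/2}
$$
satisfies (S2). Moreover,
$$
\mathbf C\succeq(1-\delta/2)\mathbf D_H-\mathbf A-\mathbf A^\top\succeq
\widetilde{\mathbf D}^{1/2}\{(1-2\delta)\mathbf I-\mathbf P\}\widetilde{\mathbf D}^{1/2}.
$$
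Now use the identity $\psi(\mathbf I-\mathbf P)=(\mathbf I-\psi\mathbf P)-(1-\psi)\mathbf I$ and Lemma S2:
$$
\operatorname{tr}(\widetilde{\mathbf M}^{-1}\mathbf C)\ge
\frac{2T}{(1+\beta)\psi}\left(1-\frac{1-\psi}{\sqrt{1-\psi^2}}\right)-\frac{2\delta T}{\beta}
=\frac{2(1-\sqrt\beta)}{1-\beta}\,T-o(T)=(F-o(1))T .
$$
Substituting in (S5) completes the proof. ∎

## S3 The loss from starting and finishing the rollout

Throughout this section, consider a sequence of designs with $\Lambda=O(N^{1/3})$. Let $H=\{t:D_t\ge\sqrt N\}$, $T=|H|$ and $\varepsilon=N^{-1/24}$. Call cluster $i$ regular if $|\bar x_i|\le\varepsilon$. The three bounds of Lemma S1 give
$$
\sum_{t\notin H}D_t=O(N^{5/6}),\qquad 
\max_{t\in H}\frac{|b_t|}{D_t}=O(N^{-1/12}),\qquad 
\sum_{i\text{ irregular}}n_i=O(N^{5/12}). \tag{S6}
$$
In particular, $H$ is eventually nonempty, and conditions 1 and 2 of Lemma S3 hold.

For every period put $u_t=\#\{t'\in H:t'\le t\}/T$. Let $\mu_N$ be the distribution of $u_t$ over the $N$ visits.

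**Lemma S4.** *Let $R\in\{1,2\}$, and suppose every regular cluster has at least $R$ visits under each condition. (This is automatic for $R=1$.) Then $T\to\infty$. For every fixed $f\in C^1[0,1]$ with $f'>0$, the vector $y_t=f(u_t)/T$ satisfies*
$$
\bar\Lambda(\mathbf y)\ge\frac N{T^2}\left\{\int(Rf'-\beta f^2)\,d\mu_N-o(1)\right\}. \tag{S7}
$$

*Proof.* **One cluster.** Let $\mathbf y$ be nondecreasing, and drop the cluster index. Sums over $t$ and the mean $\bar y$ refer to the visits of this cluster. By (2), its contribution to $\bar\Lambda(\mathbf y)$ is
$$
(1-\beta_n)n\bar x^2+2\beta_nn\bar x\bar y-\beta_nn\bar y^2
+2\sum_t(x_t-\bar x)y_t-\sum_t(y_t-\bar y)^2 . \tag{S8}
$$
Choose $y^\circ$, with $|y^\circ|\le\|\mathbf y\|_\infty$, at least as large as the control values of $y_t$ and at most as large as the intervention values. Then
$$
\sum_t(x_t-\bar x)y_t=\sum_t|x_t-\bar x|\,|y_t-y^\circ|\ge0 .
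$$
Completing the square shows that the first two terms of (S8) sum to at least $-\beta_n^2n\bar y^2/(1-\beta_1)$. Every cluster therefore contributes at least $-Cn\|\mathbf y\|_\infty^2$.

A regular cluster satisfies a sharper bound. Either $\bar x=0$ and the first two terms vanish, or $n\ge1/\varepsilon$ and $\beta_n=O(\varepsilon)$. In both cases $\beta_n\le\beta$ and $|x_t-\bar x|\ge1-\varepsilon$. Also $\sum_t(y_t-\bar y)^2\le2\|\mathbf y\|_\infty\sum_t|y_t-y^\circ|$. So its contribution is at least
$$
2(1-\varepsilon-\|\mathbf y\|_\infty)\sum_t|y_t-y^\circ|-\beta\sum_ty_t^2-O(\varepsilon^2n\|\mathbf y\|_\infty^2). \tag{S9}
$$

**Pairing visits.** For a regular cluster, let $R'$ be the smaller of its numbers of control and intervention visits in $H$. If $R'\ge R$, pair its last $R'$ control visits in $H$ with its first $R'$ intervention visits in $H$, in order. Otherwise form no pairs.

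Every pair $(t,t')$ has $u_{t'}-u_t\ge R/T$, and
$$
\sum_t|y_t-y^\circ|\ge\sum_{\text{pairs}}(y_{t'}-y_t).
$$
Suppose the cluster has $l$ visits outside $H$. Then $n\le2(R'+l)+\varepsilon n$. If $R'<R$, then $l\ge1$ and so $R'+l\le Rl$. In either case at most $2Rl+\varepsilon n$ of its visits are unpaired. By (S6), all but $o(N)$ visits of the design are paired.

**Summation.** First take $y_t=au_t/T$ with a fixed $a\in(0,1/4)$. The bounds above give
$$
\Lambda\ge\frac{N}{T^2}\left(\frac{3a}4-C'a^2-o(1)\right).
$$
Choosing $a$ small and using $\Lambda=O(N^{1/3})$ shows that $T\to\infty$.

Now take $y_t=f(u_t)/T$. For a pair $(t,t')$, the interval $[u_t,u_{t'}]$ contains an interval of length $R/T$ at each of its ends. Since $f'$ is positive and uniformly continuous,
$$
2(y_{t'}-y_t)\ge T^{-2}\{Rf'(u_t)+Rf'(u_{t'})-o(1)\}, \tag{S10}
$$
uniformly over pairs. Sum (S9) over the regular clusters. Unpaired visits and irregular clusters alter the resulting bound by $o(N/T^2)$, which gives (S7). ∎

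## S4 An upper bound for basic staircase designs

In a basic SCD, $\mathbf W_i\mathbf x_i=w_i\mathbf x_i$. Hence $\Lambda=E\,L$, where
$$
L=2\sum_iw_i-\min_{\mathbf z}Q(\mathbf z),\qquad 0\le L\le2\sum_iw_i .
$$
If $\mathbf W=\sum_i\mathbf W_i$ is invertible, then $L=\mathbf G^\top\mathbf W^{-1}\mathbf G$. Also
$$
\mathbf z^\top\mathbf M\mathbf z=\frac12\sum_sK_s\,q(z_s,z_{s+1}),\qquad q(a,a')=(a-a')^2+\beta(a+a')^2, \tag{S11}
$$
so $\mathbf M\succeq\beta\mathbf D$. Put $\Lambda_0=\max_{\mathbf y}\bar\Lambda(\mathbf y)=\mathbf b^\top\mathbf M^{-1}\mathbf b$.

**Lemma S5.** *Suppose that $S\to\infty$, $\min_sK_s/\log K\to\infty$, and $K_{s+1}/K_s\to1$ uniformly in $s<S$. Then*
$$
\Lambda\le(1+o(1))(\Lambda_0+F\gamma^2S).
$$

*Proof.* Fix $\delta\in(0,1)$. For independent copies of a nonnegative variable $\xi$ with $0<E\xi^2<\infty$, the inequality $e^{-a}\le1-a+a^2/2$ and Chernoff's bound give
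$$
\Pr\{\xi_1+\dots+\xi_k<(1-\delta)kE\xi\}\le\exp\{-k\delta^2(E\xi)^2/(2E\xi^2)\}.
$$
Apply this to $w$ and $w^{(2)}$ in each sequence. Then $\mathbf W\succeq(1-\delta)\mathbf M$ outside an event of probability $o(K^{-2})$. That event contributes $o(1)$ to $E\,L$, by the Cauchy–Schwarz inequality.

Let $\boldsymbol\Delta_s$ be the common vector $\mathbf x_i$ of the clusters in sequence $s$. We obtain
$$
(1-\delta)\Lambda\le E(\mathbf G^\top\mathbf M^{-1}\mathbf G)+o(1)
=\Lambda_0+\gamma^2\sum_sK_s\boldsymbol\Delta_s^\top\mathbf M^{-1}\boldsymbol\Delta_s+o(1).
$$
The reciprocal of $\boldsymbol\Delta_s^\top\mathbf M^{-1}\boldsymbol\Delta_s$ is the minimum of (S11) subject to $z_{s+1}-z_s=1$. Each summand is therefore at most 2.

Let $P_j$ be the minimum of $\sum_{l=1}^jq(z_{l-1},z_l)$ subject to $z_0=1$. Then $P_0=0$ and
$$
P_{j+1}=1+\beta-\frac{(1-\beta)^2}{1+\beta+P_j},
$$
so $P_j$ increases to $2\sqrt\beta$.

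Fix $j$. For $j<s\le S-j$, keep only the terms $s-j,\dots,s+j$ of (S11). Since $z_s^2+z_{s+1}^2\ge1/2$, the constrained minimum is at least $(1-o(1))(K_s/2)(1+P_j/2)$. The summand is thus at most $2/(1+P_j/2)+o(1)$. Letting $j\to\infty$ and $\delta\to0$ proves the lemma. ∎

## S5 Proof of the cube-root law

*Proof of Theorem 3.1.* **Parts (b) and (c).** By passing to subsequences, it is enough to consider designs with $\Lambda=O(N^{1/3})$. For $0<\omega<\pi$, take
$$
f_\omega(u)=\frac{R\omega}{\beta}\tan\{\omega(u-\tfrac12)\},\qquad\text{so that}\qquad Rf_\omega'-\beta f_\omega^2=\frac{R^2\omega^2}{\beta}.
$$
This is the test function in the classical Riccati proof of Wirtinger's inequality. Since $T\to\infty$, the vector $y_t=f_\omega(u_t)/T$ satisfies condition 3 of Lemma S3. Combining Lemmas S3 and S4 and letting $\omega\uparrow\pi$ gives
$$
\Lambda\ge(1-o(1))\left(\frac{R^2\pi^2N}{\beta T^2}+F_0\gamma^2T\right)
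\ge(1-o(1))\left(\frac{RF_0}{F}\right)^{2/3}\Lambda_N^* . \tag{S12}
$$
Here $F_0=F$ if all regular clusters have two visits, and $F_0=1$ is always allowed. The second inequality comes from minimising over $T>0$. The same balance between a Dirichlet eigenvalue and the size of a region appears in Donsker and Varadhan (1979).

Taking $R=F_0=1$ proves (c). For (b) there are two cases.

- If no cluster has more than two visits, take $R=1$ and $F_0=F$.
- If no cluster has exactly two visits, a regular cluster either has $\bar x_i=0$ and $n_i\ge4$, or has $n_i\ge1/\varepsilon$. For large $N$ we may take $R=2$ and $F_0=1$. The factor $(2/F)^{2/3}$ is then strictly greater than 1.

**Part (a).** Write $k_s=2K(S+1)^{-1}\sin^2\{\pi s/(S+1)\}$. Since $K$ is of order $S^3$, the number $k_s$ is of order $\min(s,S+1-s)^2$.

Delete the first and last $\lceil K^{1/12}\rceil$ sequences. They contain $O(K^{1/4})$ clusters, and deleting clusters cannot increase $\mathcal I$. The original loss therefore exceeds the loss of the trimmed design by at most $O(K^{1/4})$. Every remaining sequence has at least a constant times $K^{1/6}$ clusters, and Lemma S5 applies.

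For the trimmed design, $\Lambda_0\le\beta^{-1}\sum_tb_t^2/D_t$. Its two end periods contribute $O(K^{1/6})$ to this sum. In the other periods, $b_t=k_{t-1}-k_t+O(1)$ and $D_t\sim k_{t-1}+k_t$ uniformly, and $\sum_tD_t^{-1}=o(1)$. Furthermore,
$$
\sum_t\frac{(k_t-k_{t-1})^2}{k_t+k_{t-1}}\le2\sum_{t=1}^{S+1}\big(\sqrt{k_t}-\sqrt{k_{t-1}}\big)^2
=8K\sin^2\frac{\pi}{2S+2}\le\frac{\pi^2N}{S^2}.
$$
Minkowski's inequality now gives $\Lambda_0\le(1+o(1))\pi^2N/(\beta S^2)$. Lemma S5 yields $\Lambda\le(1+o(1))\Lambda_N^*$, and (b) gives the reverse inequality.

**Part (d).** The second case of (b) has a strictly larger constant, so eventually no cluster has more than two visits. The middle expression in (S12) has a unique minimiser in $T$, which forces $T\sim S_N^*$. For every $f$ allowed in Lemma S4, Lemma S3 then gives
$$
\bar\Lambda(\mathbf y)\le\Lambda-(F\gamma^2-o(1))T=\Big(\frac{\pi^2}\beta+o(1)\Big)\frac N{T^2}. \tag{S13}
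$$

Let $\rho_N$ be the proportion of visits that lie in pairs with $u_{t'}-u_t\ge2/T$. Such pairs satisfy (S10) with $R=2$. Take $f_\omega$ with $R=1$, and note that $f_\omega'\ge\omega^2/\beta$. Then (S7) improves to
$$
\bar\Lambda(\mathbf y)\ge\frac{N}{T^2}\Big\{(1+\rho_N)\frac{\omega^2}\beta-o(1)\Big\}.
$$
Comparing with (S13) and letting $\omega\uparrow\pi$ shows that $\rho_N\to0$. All but $o(N)$ visits are paired, so the claim about consecutive periods follows.

Let $\mu$ be any weak limit point of $\mu_N$. By (S7) and (S13),
$$
\int(f'-\beta f^2)\,d\mu\le\frac{\pi^2}\beta\qquad\text{for all }f\in C^1[0,1]\text{ with }f'>0 .
$$
An increasing function bounded by 1 can have an arbitrarily large slope at any given point. Hence $\mu$ has no atoms.

Take $f=f_\omega+a\chi$, where $\chi\in C_c^\infty(0,1)$ and $|a|$ is small. Let $\omega\uparrow\pi$, and then let $a\to0$ from either side. This gives
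$$
0=\int\{\chi'+2\pi\cot(\pi u)\chi\}\,d\mu=\int\frac{(\chi\sin^2\pi u)'}{\sin^2\pi u}\,d\mu .
$$
So $\mu/\sin^2(\pi u)$ has zero distributional derivative on $(0,1)$. Therefore $d\mu=2\sin^2(\pi u)\,du$, which proves (d).

**Decay.** We may assume $r<1$ and $\sigma_C^2>0$, since otherwise the model is unchanged. Clusters with one visit, or with two consecutive visits, still have the precision matrix (2). This covers (a).

A cluster with two nonconsecutive visits satisfies $\mathbf W_i\preceq w_i\mathbf I$ and $E\,\mathbf W_i\preceq a_0\mathbf I$ on $\mathcal T_i$, where $a_0<1$ does not depend on the lag. The first two bounds of Lemma S1 are unchanged. Such a cluster contributes at least $2(1-a_0)$ to $\bar\Lambda(\mathbf 0)$. Hence the third bound holds with a smaller constant, and there are $O(N^{1/3})$ such clusters when $\Lambda=O(N^{1/3})$.

Declare these clusters irregular. Each contributes at least $2-2a_0(1+\|\mathbf y\|_\infty)^2\ge-C\|\mathbf y\|_\infty^2$ to $\bar\Lambda(\mathbf y)$. No other property of irregular clusters was used above. ∎

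*Proof of Corollary 3.2.* The lower bound follows from $E(1/\mathcal I)\ge1/E\,\mathcal I$ and Theorem 3.1(b).

Now consider the design in Theorem 3.1(a). The bounds on the sizes give $\mathbf W_i\succeq c_1E\,\mathbf W_i$ for some $c_1>0$. Hence $4\mathcal I\ge c_1(N-\Lambda_0)\ge c_1(N-\Lambda)$ and $L\le C\sum_tG_t^2/D_t$.

Each $G_t$ is a sum of $D_t$ bounded independent variables, so $(EG_t^4)^{1/2}\le C(D_t+b_t^2)$. Minkowski's inequality and Lemma S1 give $(EL^2)^{1/2}=O(N^{1/3})$. Since $4\mathcal I=2\sum_iw_i-L$, we have $\operatorname{Var}\mathcal I=O(N)$. Therefore
$$
E\frac1{\mathcal I}-\frac1{E\,\mathcal I}=\frac{E\{(\mathcal I-E\,\mathcal I)^2/\mathcal I\}}{(E\,\mathcal I)^2}=O(N^{-2})=o(\Lambda_N^*/N^2).
$$
The expansion now follows from (3). ∎

## S6 Derivation of the loss under equal allocation

*Proof of Theorem 3.3.* Here $b_1=-k$, $b_{S+1}=k$, and all other $b_t$ are zero. Let $\tanh\phi=\sqrt\beta$. Substitution using (S11) shows that $\mathbf M\mathbf y=\mathbf b$ is solved by
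$$
y_t=\frac{\sinh\{(2t-S-2)\phi\}}{\sqrt\beta\,\cosh(S\phi)},\qquad\text{so that}\qquad
\Lambda_0=\frac{2k\tanh(S\phi)}{\sqrt\beta}. \tag{S14}
$$
For equal sizes, (S14) is equivalent to the variance formula for the basic SCD in Grantham et al. (2024).

Lemma S5 gives the upper bound on $\Lambda$. For the lower bound, apply Lemma S3 with this $\mathbf y$, with every cluster regular, and with $H$ the periods at distance at least $\sqrt S$ from both ends. This proves the first assertion.

For the second, it suffices to consider sequences with $\Lambda=O(\sqrt K)$. Lemma S1 gives $S=O(\sqrt K)$, and $\Lambda\ge\Lambda_0\ge2k$ gives $k=O(\sqrt K)$. Since $kS=K$, both are of order $\sqrt K$, and the first assertion applies. Minimising $2K/(\sqrt\beta S)+F\gamma^2S$ over $S$ completes the proof. ∎

## S7 The least favourable size distribution

*Proof of Theorem 3.4.* Fix all sizes except one, denoted by $m$. That cluster has covariance matrix $\boldsymbol\Sigma_0+\boldsymbol\Sigma_1/m$, with $\boldsymbol\Sigma_0\succeq0$ and $\boldsymbol\Sigma_1\succ0$. For every vector $\mathbf a$,
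$$
\mathbf a^\top(\boldsymbol\Sigma_0+\boldsymbol\Sigma_1/m)^{-1}\mathbf a
=\min_{\boldsymbol\xi}\Big\{\|\boldsymbol\xi\|^2+m(\mathbf a-\boldsymbol\Sigma_0^{1/2}\boldsymbol\xi)^\top\boldsymbol\Sigma_1^{-1}(\mathbf a-\boldsymbol\Sigma_0^{1/2}\boldsymbol\xi)\Big\}.
$$
The right side also gives the correct value, zero, at $m=0$. By (S1), $\mathcal I=\min(Q_0+mQ_1)$, where $Q_0$ and $Q_1$ are nonnegative quadratic polynomials in $(\mathbf z,\boldsymbol\xi)$.

Two positive semidefinite forms can be diagonalised by a common invertible change of variables. Up to a term affine in $m$, the minimisation then splits into scalar problems with $a_0,a_1\ge0$:
$$
\min_\zeta\{a_0(\zeta-\zeta_0)^2+ma_1(\zeta-\zeta_1)^2\}=\frac{a_0a_1m}{a_0+a_1m}(\zeta_0-\zeta_1)^2 ,
$$
where the value is zero if $a_0a_1=0$. Consequently, for all $m\ge0$,
$$
\mathcal I=d_0+d_1m+\sum_{l\ge2}d_l\,\frac{m}{m+\lambda_l},\qquad d_l\ge0,\quad\lambda_l>0 .
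$$
By the Cauchy–Schwarz inequality and $Em^2\le\bar m^2/p$,
$$
E\frac m{m+\lambda}\ge\frac{\bar m^2}{E\{m(m+\lambda)\}}\ge\frac{\bar m}{\bar m/p+\lambda}.
$$
The last expression is the expectation under the dropout law. Replacing the distribution of this one size by the dropout law therefore cannot increase $E\,\mathcal I$. The sizes are independent, so we may replace them one at a time. ∎

*Proof of Corollary 3.5.* Under the dropout law, the nonempty sequences form maximal runs. Different runs share no period, so their precisions add.

(a) By (S14) applied with equal sizes, a run of length $n$ has precision $(w_\circ/2)\{n-\tanh(n\phi_\circ)/\sqrt{\beta_\circ}\}$. The expected number of such runs is $e_n$.

(b) Consider a run of length $n$ that starts in period $t_0$, and take $z_t=2(t-t_0)$. For each cluster in the run, the two entries of $\mathbf x_i-\mathbf z$ on $\mathcal T_i$ are equal and at most $2n$ in absolute value. Since $w^{(2)}\le1/(2\sigma_\delta^2)$, the run has precision at most $kn^3/\sigma_\delta^2$.

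The expected number of runs of length $n$ is at most $S\rho^n$, where $\rho=1-(1-p)^k<1$. We may therefore take $C(k,\nu)=\sum_{n\ge1}n^3\rho^n$. The limit for equal sizes follows from (S14), because $w(\bar m)=\bar m/\sigma_\epsilon^2$ when $r=1$. ∎

## S8 Randomisation using known sizes

*Proof of Proposition 3.6.* The uniform cut makes the position of each cluster uniform.

Label the clusters by their sequences, and put $w_0=w_{K+1}=0$. Over the range of sizes, let $w_+$ be the maximum of $w$, and let $\beta_->0$ be the minimum of $w^{(2)}/w$. Then $\mathbf W\succeq\beta_-\operatorname{diag}(w_{t-1}+w_t)$ and $G_t=w_{t-1}-w_t$. Hence
$$
L\le\frac1{\beta_-}\sum_{t=1}^{K+1}\frac{(w_t-w_{t-1})^2}{w_t+w_{t-1}}\le\frac1{\beta_-}\sum_{t=1}^{K+1}|w_t-w_{t-1}| .
$$
The total variation of $w$ around the circle is at most $2w_+$, and the two ends add at most $2w_+$. So $L\le4w_+/\beta_-$ for every set of sizes and every outcome of the randomisation. Taking expectations bounds $\Lambda$. ∎
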